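# Spectral Learning of Nonlinear Second-Order Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods can learn second-order recurrent neural networks (2-RNNs) with linear activations, because these networks are weighted automata. We show that linearity can be dropped. If the activation is ReLU, leaky ReLU, GELU, SiLU or softplus, the correlations between the output of a 2-RNN and products of its inputs are computed exactly by the weighted automaton with the same weights. The nonlinearity supplies one additional letter, whose transition matrix is diagonal in the basis of the neurons. The spectral method followed by one eigendecomposition therefore recovers the weights from Gaussian sequences with noisy scalar outputs. For ReLU networks with random weights, this takes polynomial time however wide the hidden layer is compared with the input. The same holds for small perturbations of arbitrary networks whose width is polynomial in the input dimension. Without noise, we recover these networks exactly from sequences of logarithmic length.

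## 1 Introduction

Recurrent networks are hard to learn with guarantees because their state is hidden and passes through a nonlinearity at every step. Weighted finite automata (WFAs) also have a hidden state, but it evolves linearly, and spectral algorithms recover them by factorizing a Hankel matrix [1, 2]. Rabusseau, Li and Precup [3, 4] identified WFAs with 2-RNNs whose activation is the identity, and obtained a spectral algorithm for such networks on continuous inputs. Among the directions they left open are guarantees under noise and the training of nonlinear 2-RNNs. For the latter, they suggested starting gradient descent from the spectral estimate while slowly bending the identity into a leaky ReLU.

In this work we show that *nonlinear 2-RNNs can be learned by linear algebra alone*. The starting point is that the odd part of the usual rectifiers is linear. In a 2-RNN, changing the sign of the current input changes the sign of every pre-activation, whatever the hidden state is. Correlating with that input thus removes one layer of nonlinearity exactly. What remains is linear in the previous state, so the operation can be repeated. This gives access to the linear network with the same weights.

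A linear network is only determined up to a change of basis, whereas a nonlinear one depends on the basis in which the activation is applied. We find that basis using the even part of the activation.

**Summary of contributions.**

- We prove that the multilinear moments of a rectified 2-RNN are computed by a WFA with the same weights, at every length and with no condition on the weights (Section 3).
- We give a spectral algorithm that recovers the weights from noisy outputs at rate $N^{-1/2}$, under a rank condition on a Hankel matrix (Sections 4.1 and 4.2).
- For ReLU and leaky ReLU, we prove polynomial bounds on time and samples for random networks with any number $n$ of hidden units and any input dimension $d\ge2$. We do the same for perturbed arbitrary networks with $n\le d^{O(1)}$ (Section 4.3).
- For these networks, noiseless sequences of length $\lceil\log_d n\rceil+2$ suffice for exact recovery in polynomial time. The result is then correct on all inputs of all lengths (Section 4.4).

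To our knowledge, these are the first polynomial-time guarantees for learning nonlinear 2-RNNs.

**Related work.** The closest result for nonlinear recurrences is that of Sedghi and Anandkumar [5], who use moment tensors to learn first-order RNNs with polynomial activations. Guarantees for ReLU-type dynamics in [6, 7] assume that the state is observed. For deep feed-forward ReLU networks on Gaussian inputs, the algorithm of [8] is exponential in the size of the network, and depth three is conditionally hard even after the weights are perturbed [9]. Recent work relating linear RNNs to automata [10, 11] concerns expressive power.

Several ingredients come from the study of shallow models. The one-layer case of Theorem 1 is an identity of Goel, Klivans and Meka [12], also used in [13]. Hermite tensors were applied to one-hidden-layer networks in [14, 15]. Recovering hidden states by diagonalizing an observable operator goes back to [16, 17], and our perturbation argument follows [1]. The independence of perturbed tensor powers is studied in [18]. What is new here is that the one-layer identity passes through a second-order recurrence, and that the linear and nonlinear moments fit into a single Hankel factorization.

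*All proofs are in the supplementary material.*

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $\varnothing$ for the empty word. The $n$th largest singular value of a matrix is $\sigma_n(\cdot)$. Unmarked norms are Euclidean or spectral. Running times count arithmetic operations on real numbers. Spectral decompositions will only be needed to inverse polynomial accuracy.

**Second-order RNNs.** A 2-RNN $M=(h_0,\mathcal A,\omega)$ with $n$ hidden units consists of vectors $h_0,\omega\in\mathbb R^n$ and a transition tensor $\mathcal A$ with slices $A^1,\dots,A^d\in\mathbb R^{n\times n}$. We assume $d\ge2$. With $A(x)=\sum_jx_jA^j$, the network computes

$$h_t=\phi\big(A(x_t)h_{t-1}\big),\qquad f_M(x_1,\dots,x_t)=\omega^\top h_t\qquad(t\ge1),\tag{1}$$

where $\phi$ acts componentwise. Outputs are scalar; further outputs would only add rows to the Hankel matrices below. The initial state enters $f_M$ only through the matrix

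$$U=[A^1h_0\ \cdots\ A^dh_0]\in\mathbb R^{n\times d},$$

since $h_1=\phi(Ux_1)$. We therefore call $(U,\mathcal A,\omega)$ the *weights* of $M$. The rows of $U$ are denoted by $u_i$, and $\bar u_i=u_i/\|u_i\|$.

We call $\phi$ a *rectifier*, and $M$ *rectified*, if for some $c\in[1/2,1]$,

$$\phi(z)-\phi(-z)=2cz\qquad\text{and}\qquad|\phi(z)|\le1+|z|\qquad\text{for all }z.$$

The leaky ReLU $\max(z,\alpha z)$ with $0\le\alpha<1$ is a rectifier with $c=(1+\alpha)/2$. It includes the ReLU as $\alpha=0$. GELU, SiLU and softplus are rectifiers with $c=1/2$.

For a positive vector $\mu$ and $D_\mu=\operatorname{diag}(\mu)$, the weights *rescaled by* $\mu$ are $D_\mu^{-1}U$, $D_\mu^{-1}A^jD_\mu$ and $D_\mu\omega$. For a leaky ReLU, rescaling or permuting the hidden units leaves $f_M$ unchanged.

**Weighted automata.** For a word $v=v_1\cdots v_\ell$ over $[d]$, let $A^v=A^{v_\ell}\cdots A^{v_1}$. The WFA $(h_0,\{A^j\},\omega)$ computes $v\mapsto\omega^\top A^vh_0$. This is the function (1) on one-hot inputs when $\phi$ is the identity [3].

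**Hermite tensors.** Symmetric tensors of order $k$ over $\mathbb R^d$ form a Euclidean space of dimension $D_k=\binom{d+k-1}{k}$. We store them in the orthonormal basis indexed by multi-indices $m$ with $|m|=k$, in which $u^{\otimes k}$ has coordinates $\binom km^{1/2}u^m$.

Let $\mathrm{he}_0,\mathrm{he}_1,\dots$ be the orthonormal Hermite polynomials. The Hermite tensor $\mathcal E_k(x)$ has coordinates $\mathrm{he}_m(x)=\prod_j\mathrm{he}_{m_j}(x_j)$. For a unit vector $u$, the addition formula reads $\mathrm{he}_k(u^\top x)=\langle u^{\otimes k},\mathcal E_k(x)\rangle$. Hence, for $x\sim\mathcal N(0,I_d)$, $g\sim\mathcal N(0,1)$ and square integrable $F$,

$$\mathbb E\big[F(u^\top x)\,\mathcal E_k(x)\big]=\mathbb E\big[F(g)\,\mathrm{he}_k(g)\big]\,u^{\otimes k}.\tag{2}$$

## 3 Weighted Automata inside Rectified 2-RNNs

For a word $v$ of length $\ell$ and a time $t\ge0$, define

$$\chi^{(t)}_v=c^{-\ell}\,(x_{t+1})_{v_1}\cdots(x_{t+\ell})_{v_\ell}.$$

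Correlating with this product has the same effect as feeding $v$ to the automaton.

**Theorem 1.** *Let $M$ be any rectified 2-RNN. Suppose the inputs are independent and have identity covariance, and each $x_t$ has the same distribution as $-x_t$. Then, for every $t\ge0$ and every word $v$,*

$$\mathbb E\big[\chi_v^{(t)}\,h_{t+|v|}\ \big|\ x_1,\dots,x_t\big]=A^vh_t.$$

*In particular, $\mathbb E[\chi_v^{(0)}f_M(x_1,\dots,x_{|v|})]=\omega^\top A^vh_0$ for every nonempty $v$.*

Equivalently, at every length the best multilinear approximation of $f_M$ in mean square is the linear 2-RNN $(h_0,c\mathcal A,\omega)$. A first consequence is that a rectifier never saves hidden units in computing a multilinear function.

A second consequence concerns the initialization proposed in [3]. On data from a rectified network, the least-squares step of that algorithm converges to the Hankel tensors of $(h_0,c\mathcal A,\omega)$. Under its rank assumption, the algorithm thus finds the true weights up to the factor $c$ and an unknown change of basis. The next section determines this basis.

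## 4 Spectral Learning of Rectified 2-RNNs

From now on the inputs are independent $\mathcal N(0,I_d)$ vectors. An example is a sequence $x_1,\dots,x_{L+2}$ with outputs $y_t=\omega^\top h_t+\zeta_t$. Given all the inputs, the noise $\zeta_t$ has mean zero and variance at most $\nu^2$. The learner knows $n$ and $\phi$.

### 4.1 Recovering the Weights from Hankel Matrices

Our suffixes are the words of length at most $L$. In place of prefixes we use nonlinear features of the first input. Fix an even $k\ge2$. For $Q\in\mathbb R^{d\times d}$, let $\psi_Q(x)\in\mathbb R^{D_k}$ be the contraction of two modes of $\mathcal E_{k+2}(x)$ with $Q$. By (2),

$$\mathbb E\big[(h_1)_i\,\psi_Q(x_1)\big]=\kappa_i\,(\bar u_i^\top Q\bar u_i)\,\bar u_i^{\otimes k},\qquad \kappa_i=\mathbb E\big[\phi(\|u_i\|g)\,\mathrm{he}_{k+2}(g)\big].\tag{3}$$

If $u_i=0$, the left side is zero. Replacing $\psi_I$ by $\psi_Q$ thus multiplies each hidden unit by its own scalar. We regard this operation as a new letter $\star$.

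Define the following matrices, with one row for each word $v$ of length at most $L$:

$$\begin{aligned}
H_{v,:}&=\mathbb E\big[y_{1+|v|}\,\chi^{(1)}_v\,\psi_I(x_1)^\top\big], &
H^\star_{v,:}&=\mathbb E\big[y_{1+|v|}\,\chi^{(1)}_v\,\psi_Q(x_1)^\top\big],\\
H^j_{v,:}&=\mathbb E\big[y_{2+|v|}\,\chi^{(1)}_{jv}\,\psi_I(x_1)^\top\big], &
H^{\rm in}_{v,j}&=\mathbb E\big[y_{1+|v|}\,\chi^{(0)}_{jv}\big],\\
H^{\rm mean}_{v}&=\mathbb E\big[y_{1+|v|}\,\chi^{(1)}_v\big].
\end{aligned}\tag{4}$$

Let $\mu=\mathbb E h_1$. For each activation listed in Section 2, $\mu_i>0$ whenever $u_i\ne0$.

**Theorem 2.** *Let $M$ be a rectified 2-RNN with $\operatorname{rank}(H)=n$ and $\mu>0$. Let $V_1,V_2$ be matrices with $n$ columns such that $V_1^\top HV_2$ is invertible, and set*

$$G=V_2(V_1^\top HV_2)^{-1},\qquad B^a=V_1^\top H^aG\quad\text{for }a\in[d]\cup\{\star\}.$$

*For almost every $Q$, the matrix $B^\star$ has $n$ distinct real eigenvalues. Write $V_1^\top H^{\rm mean}=z_1+\dots+z_n$ with one term in each eigenspace, and let $Z=[z_1\cdots z_n]$. Then*

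$$\hat U=Z^{-1}V_1^\top H^{\rm in},\qquad \hat A^j=Z^{-1}B^jZ,\qquad \hat\omega^\top=H_{\varnothing,:}\,GZ\tag{5}$$

*are the weights of $M$ rescaled by $\mu$, up to a permutation of the hidden units.*

For a leaky ReLU, the weights (5) compute $f_M$. For GELU, SiLU and softplus, the rescaling can be undone one unit at a time. Indeed, row $i$ of $\hat U$ has norm $s/\mathbb E\phi(sg)$ at $s=\|u_i\|$. This is strictly monotone in $s>0$ for these three activations, so it determines $s$ and hence $\mu_i$.

### 4.2 Estimating the Hankel Matrices from Noisy Examples

Replacing expectations by averages gives the learning algorithm.

> **Algorithm 1: Spectral learning of rectified 2-RNNs**
>
> **Input:** $N$ independent examples of length $L+2$, and the integers $n$ and $k$.
>
> 1. Draw $Q$ with independent standard normal entries.
> 2. Estimate the matrices (4) by sample averages.
> 3. Let $V_1,V_2$ hold the top $n$ left and right singular vectors of the estimate of $H$.
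> 4. Compute $G$, $B^a$ and $Z$ as in Theorem 2, and return (5).

Let $\beta\ge1$ satisfy $\|h_0\|,\|\omega\|\le\beta$ and $\sum_j\|A^jh\|^2\le\beta^2\|h\|^2$ for all $h$.

**Theorem 3.** *Let $M$ be a rectified 2-RNN with $\sigma_n(H)\ge\gamma$ and $\min_i\mu_i\ge\gamma$, where $0<\gamma\le1$. For $\varepsilon,\delta\in(0,1)$, set*

$$\Gamma=\frac{n\,(2d\beta)^{L+2}\,D_{k+2}\,(1+\nu)}{\gamma\,\delta}.$$

*There is an absolute constant $C$ such that, if $N\ge\Gamma^C/\varepsilon^2$, the following holds with probability at least $1-\delta$. Up to a permutation, the output of Algorithm 1 is within Frobenius distance $\varepsilon$ of the weights of $M$ rescaled by $\mu$. The running time is polynomial in $N$ and $\Gamma$.*

The theorem does not require the dynamics to be stable or close to linear. As in the linear case, the cost is exponential in the suffix length $L$, and the rank condition plays the role of a complete basis.

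### 4.3 Random and Perturbed Networks

We now show that $\Gamma$ is polynomial for typical networks. Fix a leaky ReLU and any unit vector $h_0$. We consider two ways of generating the other parameters.

- **Random networks.** The width $n$ is arbitrary. The entries of $\mathcal A$ and $\omega$ are independent $\mathcal N(0,\tau^2)$, with $\tau=(nd)^{-1/2}$.
- **Perturbed networks.** Here $n\le d^r$ for a fixed integer $r\ge1$. An adversary chooses $\mathcal A$ and $\omega$ of Frobenius norm at most one. Independent $\mathcal N(0,\tau^2)$ noise is then added to each entry, where $0<\tau\le1$.

Below, "polynomial" means bounded by a polynomial in $n$, $d$ and $1/\tau$, which may depend on $\alpha$ and $r$.

**Theorem 4.** *Let $M$ be a random or perturbed network, and let $L=\lceil\log_dn\rceil$. For a suitable $k$, Algorithm 1 uses $\operatorname{poly}(n,d,1/\tau,1+\nu,1/\varepsilon)$ examples and time. With probability at least $0.99$, it returns weights within distance $\varepsilon$ of those of a network computing $f_M$.*

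The probability is over the network, the examples and $Q$. For random networks the degree of the polynomial does not depend on how $n$ compares with $d$. For instance, the theorem covers a network with two inputs, one output and $n$ hidden units.

### 4.4 Exact Recovery

Small errors in the weights can be amplified over long sequences. Without noise they can be removed altogether. The spectral estimate tells us which units are active on a fresh sample, and the outputs then satisfy linear equations in the weights.

**Theorem 5.** *Let $M$ be a random or perturbed network, and suppose the outputs are noiseless.*

*(i) From polynomially many sequences of length $\lceil\log_dn\rceil+2$, one can compute in polynomial time a 2-RNN $\hat M$ with $n$ hidden units such that $f_{\hat M}=f_M$, with probability at least $0.99$.*

*(ii) The same holds for the recurrence $h_t=\phi(A(x_t)h_{t-1}+Wh_{t-1}+b)$, with arbitrary unknown $W$ and $b$ of norm at most one, if the inputs are $\mathcal N(0,s^2I_d)$ with $s$ at least a suitable polynomial. In this case $\hat M$ has the same form.*

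Part (i) extends the exact learning theorem of [3] to ReLU networks. Part (ii) adds first-order terms and biases, at the price of stronger inputs.

## 5 Conclusion and Future Directions

The correspondence between 2-RNNs and weighted automata survives the most common nonlinear activations, at the level of moments. The odd part of the activation gives the transition matrices, and the even part gives the basis of the neurons. Together they yield polynomial-time learning of random and perturbed ReLU 2-RNNs.

We have not optimized the exponents or tested the algorithm experimentally. Our guarantees need symmetric inputs and examples that start from a fixed state, and they do not cover networks for which $H$ is ill-conditioned. Three extensions remain open: the activation $\tanh$, whose odd part is not linear; first-order terms as large as the bilinear term; and learning from a single trajectory.

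# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Let $x$ be symmetric with identity covariance. For every $a\in\mathbb R^d$,

$$\mathbb E[x_j\phi(a^\top x)]=\tfrac12\mathbb E\big[x_j\big(\phi(a^\top x)-\phi(-a^\top x)\big)\big]=c\,\mathbb E[x_j\,a^\top x]=c\,a_j.$$

Given the first $t$ inputs, unit $i$ of $h_{t+1}$ is $\phi(a^\top x_{t+1})$ with $a_j=(A^jh_t)_i$. Therefore

$$\mathbb E\big[c^{-1}(x_{t+1})_j\,h_{t+1}\mid x_1,\dots,x_t\big]=A^jh_t.$$

The right side is linear in $h_t$. We can thus apply this identity at times $t+|v|,\dots,t+1$ in turn, which gives $A^vh_t$.

All expectations exist. Indeed, $\|A(x)h\|\le\beta\|x\|\|h\|$ and $|\phi(z)|\le1+|z|$ give, by induction,

$$\|h_t\|\le(\beta+t\sqrt n)\,\beta^t\prod_{t'\le t}(1+\|x_{t'}\|).\tag{6}$$

∎

### A.2 Proof of Theorem 2

Let $S$ be the matrix with rows $\omega^\top A^v$ for $|v|\le L$, and let $P=\mathbb E[h_1\psi_I(x_1)^\top]$. The noise contributes nothing to (4). Theorem 1 gives $H=SP$, so $S$ and $P$ have rank $n$. By (3), row $i$ of $P$ is $\kappa_i\bar u_i^{\otimes k}$. Hence every $u_i$ and $\kappa_i$ is nonzero, and the matrices $\bar u_i\bar u_i^\top$ are distinct. The numbers $\lambda_i=\bar u_i^\top Q\bar u_i$ are then distinct for almost every $Q$.

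Set $A^\star=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Theorem 1, equation (3) and $A^{jv}=A^vA^j$ give

$$H^a=SA^aP\quad(a\in[d]\cup\{\star\}),\qquad H^{\rm in}=SU,\qquad H^{\rm mean}=S\mu.$$

Let $R=V_1^\top S$. Since $R\,PV_2=V_1^\top HV_2$ is invertible, $R$ is invertible and $PG=R^{-1}$. It follows that $B^a=RA^aR^{-1}$.

The eigenspaces of $B^\star$ are therefore spanned by the columns of $R$. Since $V_1^\top H^{\rm mean}=R\mu$, we get $Z=RD_\mu$ after permuting the hidden units. Substituting in (5), and using $H_{\varnothing,:}=\omega^\top P$, gives

$$\hat U=D_\mu^{-1}U,\qquad \hat A^j=D_\mu^{-1}A^jD_\mu,\qquad \hat\omega=D_\mu\omega.$$

∎

### A.3 Proof of Theorem 3

Call a quantity *moderate* if it is at most $\Gamma^{O(1)}$, with an absolute exponent. All matrix dimensions are moderate, and so is $k\le D_{k+2}$.

**Norms.** By (6), $\mathbb E\|h_1\|^2$ is moderate. It bounds both $\|\mu\|^2$ and $\|P\|_F^2=\sum_i\kappa_i^2$. Also $\|S\|\le\sqrt{L+1}\,\beta^{L+1}$. Thus $1/\sigma_n(P)\le\|S\|/\gamma$ is moderate.

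**Eigenvalue gap.** Let $i\ne i'$. Applying $P^\top$ to $e_i/\kappa_i-e_{i'}/\kappa_{i'}$, and then telescoping over pairs of modes, we obtain

$$\frac{\sigma_n(P)}{\|P\|_F}\le\|\bar u_i^{\otimes k}-\bar u_{i'}^{\otimes k}\|\le\frac k2\,\|\bar u_i\bar u_i^\top-\bar u_{i'}\bar u_{i'}^\top\|_F.$$

The last Frobenius norm is the standard deviation of the Gaussian variable $\lambda_i-\lambda_{i'}$. By a union bound and Markov's inequality, with probability at least $1-\delta/2$, the norm $\|Q\|_F$ is moderate and the $\lambda_i$ are at least $\rho$ apart, for some $\rho\le1$ with $1/\rho$ moderate. Fix such a $Q$.

**Sampling error.** Each variable averaged in (4) is an output times at most $L+2$ factors, which depend on distinct inputs. The Hermite recurrence gives $\mathbb E[g^2\mathrm{he}_q(g)^2]=2q+1$. Hence, for every multi-index $m$,

$$\mathbb E\big[(1+\|x\|)^2\,\mathrm{he}_m(x)^2\big]\le2(1+d+2|m|).$$

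This includes the factors $1$ and $x_j$. Moreover $\|\psi_Q\|\le\|Q\|_F\|\mathcal E_{k+2}\|$ and $c^{-1}\le2$. Together with (6), independence of the inputs and the bound on the noise, this shows that all these variables have moderate second moments. By Chebyshev's inequality, with probability at least $1-\delta/2$, all estimates have Frobenius error at most $\eta=\Gamma^{O(1)}/\sqrt N$.

**Perturbation.** The rest of the argument is deterministic. Assume that $\eta$ is below a sufficiently small inverse power of $\Gamma$. We repeatedly use

$$\|\tilde X^{-1}-X^{-1}\|\le2\|X^{-1}\|^2\|\tilde X-X\|\qquad\text{if }\ \|X^{-1}\|\,\|\tilde X-X\|\le\tfrac12.\tag{7}$$

Let $V_1,V_2$ be the matrices computed by the algorithm. Weyl's inequality gives $\sigma_n(V_1^\top HV_2)\ge\gamma-2\eta\ge\gamma/2$. So Theorem 2 applies to the true moments with these $V_1,V_2$. Let $G,R,B^a,Z$ be the resulting matrices, and mark their empirical versions with a tilde. The matrices $G$, $R$, $R^{-1}=PG$, $Z=RD_\mu$ and $Z^{-1}$ have moderate norms. By (7), $\tilde G$ and $\tilde B^a$ have error $\Gamma^{O(1)}\eta$.

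On the circle of radius $\rho/3$ about $\lambda_i$, the resolvent of $B^\star$ has norm at most $3\|R\|\|R^{-1}\|/\rho$. By (7), it changes by $\Gamma^{O(1)}\eta$ when $B^\star$ is replaced by $\tilde B^\star$. Integrating over the circle, the spectral projector changes by $\Gamma^{O(1)}\eta<1$, so it still has rank one. Each of these disjoint circles thus contains exactly one eigenvalue of $\tilde B^\star$, which is real because $\tilde B^\star$ is real.

The columns of $\tilde Z$ are these projectors applied to $V_1^\top\tilde H^{\rm mean}$. Hence $\|\tilde Z-Z\|\le\Gamma^{O(1)}\eta$. One more application of (7) bounds the error in (5) by $\Gamma^{O(1)}\eta$, which is at most $\varepsilon$ for $C$ large enough. Every step acts on arrays of moderate size, which gives the running time. ∎

### A.4 Proof of Theorem 4

Here and in A.5, "with high probability" means except with a sufficiently small constant probability. We use a bounded number of such events. We need four standard facts.

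- **(F1)** A Gaussian variable with standard deviation $\tau$ and any mean lies in $[-t,t]$ with probability at most $t/\tau$.
- **(F2)** If each of $q$ vectors is at distance at least $t$ from the span of the others, the matrix they form has $\sigma_q\ge t/\sqrt q$.
- **(F3)** [19] For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.
- **(F4)** [20] If $p\ne0$ is a polynomial of degree at most $k$ in standard Gaussian variables, then $\Pr[|p|\le t(\mathbb Ep^2)^{1/2}]\le O(k\,t^{1/k})$.

A random network with $n$ below an absolute constant is a special case of a perturbed network. In the random case we may therefore assume that $n$ is large.

We show that, with high probability, $\Gamma/(1+\nu)$ is polynomial for constant $\delta$. Note that $d^L\le nd$. In the random case, (F3) allows $\beta=3$, so $(2d\beta)^{L+2}\le d^{4(L+2)}$ is polynomial. In the perturbed case $\beta$ is polynomial and $L\le r$, with the same conclusion. Since $\sigma_n(H)\ge\sigma_n(S)\sigma_n(P)$, it remains to bound $\mu$, $\sigma_n(P)$ and $\sigma_n(S)$ from below, for some $k$ with $D_{k+2}$ polynomial.

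**The coefficients $\mu_i$ and $\kappa_i$.** The rows $u_i$ are independent Gaussian vectors with covariance $\tau^2I_d$. By (F1), their norms are all at least inverse polynomial with high probability. The even part of $\phi$ is $\frac{1-\alpha}2|z|$, so

$$\mu_i=\frac{(1-\alpha)\|u_i\|}{\sqrt{2\pi}},\qquad\kappa_i=\frac{1-\alpha}2\,\|u_i\|\;\mathbb E\big[|g|\,\mathrm{he}_{k+2}(g)\big].$$

Two integrations by parts give

$$\mathbb E\big[|g|\,\mathrm{he}_{k+2}(g)\big]^2=\frac2\pi\,\frac{((k-1)!!)^2}{(k+2)!}\ge\frac2{\pi(k+2)^3}.$$

To bound $\sigma_n(P)$, it thus suffices to bound $\sigma_n(X)$, where $X$ has rows $\bar u_i^{\otimes k}$.

**The matrix $X$ in the random case.** The $\bar u_i$ are independent and uniform on the sphere, so

$$\mathbb E(\bar u_1^\top\bar u_2)^{2k}=\prod_{q=0}^{k-1}\Big(1+\frac{d-1}{2q+1}\Big)^{-1}\le\prod_{q=0}^{k-1}\Big(1+\frac{d-1}{q+1}\Big)^{-1/2}=D_k^{-1/2}.$$

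Therefore $\mathbb E\|XX^\top-I\|_F^2\le n^2D_k^{-1/2}$. Take the least even $k\ge2$ with $D_k\ge C'n^4$, for a large constant $C'$. Markov's inequality gives $\sigma_n(X)\ge1/2$ with high probability. Since $D_{q+1}\le dD_q$, we have $D_{k+2}\le C'n^4d^4$.

**The matrix $X$ in the perturbed case.** Take $k=2^r$. Then $D_{k+2}$ is polynomial, and

$$D_k=\prod_{q=1}^{d-1}(1+k/q)\ge\prod_{q=1}^{d-1}(1+1/q)^r=d^r\ge n.$$

Condition on all rows except $u_i$. Choose a unit symmetric tensor $\mathcal T$ orthogonal to their $k$th powers. As a polynomial in the standardized noise of $u_i$, the variable $\langle\mathcal T,u_i^{\otimes k}\rangle$ has a top Hermite component of norm $\tau^k\sqrt{k!}$. By (F4) and a union bound, with high probability each $u_i^{\otimes k}$ is at inverse polynomial distance from the span of the others. Fact (F2) and $\|u_i\|\le\beta$ then bound $\sigma_n(X)$.

**The matrix $S$.** The same transition matrices occur at every position of a suffix. We handle this dependence by revealing them one subspace at a time, as in the tridiagonalization of Gaussian matrices [21].

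Let $\mathcal K_\ell$ be the span of the vectors $(A^v)^\top\omega$ with $|v|\le\ell$. Let $\mathcal F_\ell=\mathcal K_\ell\cap\mathcal K_{\ell-1}^\perp$, where $\mathcal K_{-1}=0$. Define

$$T_\ell:\mathcal F_\ell^{\,d}\to\mathcal K_\ell^\perp,\qquad T_\ell(w_1,\dots,w_d)=\Pi_\ell\sum_j(A^j)^\top w_j,$$

where $\Pi_\ell$ is the orthogonal projection onto $\mathcal K_\ell^\perp$. The image of $T_\ell$ is $\mathcal F_{\ell+1}$.

Reveal $\omega$, and then the restrictions of the $(A^j)^\top$ to $\mathcal F_0,\mathcal F_1,\dots$ in order. The space $\mathcal K_\ell$ is known before the restriction to $\mathcal F_\ell$ is revealed, and $\mathcal F_\ell$ is orthogonal to all earlier spaces. Conditionally on the past, $T_\ell$ is therefore a fixed matrix plus $\tau$ times a standard Gaussian matrix. In the random case the fixed matrix is zero. In particular, $T_\ell$ has full rank almost surely. So $\dim\mathcal F_\ell=d^\ell$ until the space is filled, and $\mathcal K_L=\mathbb R^n$.

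While $\mathcal K_\ell\ne\mathbb R^n$, let $\theta_\ell$ be the least nonzero singular value of $T_\ell$. Let $C_\ell$ be the least number such that every unit vector of $\mathcal K_\ell$ can be written as $\sum_{|v|\le\ell}a_v(A^v)^\top\omega$ with $\|a\|\le C_\ell$. Then $\sigma_n(S)=1/C_L$, and $C_0=1/\|\omega\|$ is polynomial with high probability. We claim that

$$C_{\ell+1}\le C_\ell\Big(1+\frac{1+\beta}{\theta_\ell}\Big).\tag{8}$$

Take a unit vector $z\in\mathcal K_{\ell+1}$. Choose $w$ with $T_\ell w=\Pi_\ell z$ and $\|w\|\le1/\theta_\ell$. Prepending $j$ to the words that represent $w_j$ expresses $\sum_j(A^j)^\top w_j$ with coefficients of norm at most $C_\ell/\theta_\ell$. The remainder $z-\sum_j(A^j)^\top w_j$ lies in $\mathcal K_\ell$ and has norm at most $1+\beta/\theta_\ell$. This proves (8). Once the space is filled, $C_\ell$ no longer increases.

Apply (F1) and (F2) to the columns of a maximal square submatrix of $T_\ell$. This gives $\theta_\ell\ge\tau\delta'n^{-3/2}$ with probability at least $1-\delta'$. In the perturbed case there are at most $r$ steps, so $C_L$ is polynomial.

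In the random case we use this bound only for the last three steps. At every earlier step $d^{\ell+1}\le d^{L-3}\le n/4$, so $T_\ell$ has at most $n/4$ columns and at least $3n/4$ rows. By (F3),

$$\theta_\ell\ge\frac{\tau\sqrt n}4=\frac1{4\sqrt d}$$

except with probability $2e^{-n/200}$. These steps contribute at most $(17\sqrt d)^L\le d^{5L}\le(nd)^5$ to (8). So $C_L$ is again polynomial, and Theorem 3 completes the proof. ∎

### A.5 Proof of Theorem 5

Let $0<\Delta\le1$. Call $a_1,\dots,a_n\in\mathbb R^d$ *$\Delta$-separated* if each has norm at least $\Delta$ and the sine of the angle between any two is at least $\Delta$. Suppose the $a_i$ are independent Gaussian vectors with covariance $\tau_0^2I_d$ and any means. Since $d\ge2$, (F1) gives

$$\Pr\big[\text{they are not $\Delta$-separated, and }\max_i\|a_i\|\le\beta\big]\le2n^2\beta\Delta/\tau_0.\tag{9}$$

**Lemma 6.** *Let $a_1,\dots,a_n$ be $\Delta$-separated, and let $w_1,\dots,w_n$ be vectors in any real vector space, not all zero. For $x\sim\mathcal N(0,I_d)$,*

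$$\Pr\Big[\sum_i\phi'(a_i^\top x)\,w_i\ne0\Big]\ge\frac\Delta{16n}.$$

*Proof.* Assume that $w_1\ne0$ and that the $a_i$ are unit vectors. Write $x=x_\perp+ga_1$ with $x_\perp\perp a_1$, and let $x'=x_\perp-ga_1$. Set $t=\Delta/(2n)$.

The event $|g|<t$ has probability at least $t/2$. Independently, by (F1), with probability at least $1/2$ we have $|a_i^\top x_\perp|>t$ for all $i>1$. When both hold, only the first activation differs between $x$ and $x'$. The two sums then differ by $\pm(1-\alpha)w_1$, so one of them is nonzero. Since $x$ and $x'$ have the same law, the probability is at least $t/8$. ∎

**Part (i): the algorithm.** With high probability, all $\mu_i$ and $|\omega_i|$ are polynomially bounded above and below. Run Algorithm 1 with accuracy $\varepsilon$, and rescale its output so that the output weights are $\pm1$. The result is within $\operatorname{poly}\cdot\varepsilon$ of a rescaled and permuted copy $M'$ of $M$ with output weights $\omega'_i=\pm1$. For small $\varepsilon$, these signs are known exactly.

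Draw $N'$ fresh sequences. Let $p_{t,i}$ be the pre-activation of unit $i$ at time $t$, whose sign is unaffected by rescaling. Since $\phi(z)=\phi'(z)z$,

$$y_1=\sum_i\omega'_i\,\phi'(p_{1,i})\,u_i'^\top x_1,\qquad y_2=\sum_i\omega'_i\,\phi'(p_{2,i})\,\big(A'(x_2)h_1'\big)_i.\tag{10}$$

Predict the signs of $p_{1,i}$ from the estimate, and solve the first linear system for $U'$. This determines $h'_1$. On the sequences with $h'_1\ne0$, predict the signs of $p_{2,i}$ and solve the second system for $\mathcal A'$. Finally take any $h_0'$ satisfying $A'^jh'_0=U'e_j$ for all $j$.

We must show that, for polynomial $N'$ and $1/\varepsilon$, both systems have unique solutions and all signs are correct. These properties are invariant under rescaling, so we argue in the original coordinates.

**Separation.** By (9), with high probability the $u_i$ are $\Delta$-separated for an inverse polynomial $\Delta$. Let $\mathcal G$ be the event that this holds and that the norm bound $\beta$ of A.4 is valid.

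Define $a_i(h)=((A^jh)_i)_{j\in[d]}$. Then $a_i(h_0)=u_i$ and $p_{2,i}=a_i(h_1)^\top x_2$. On $\mathcal G$ we have $\|a_i(h)\|\le\beta\|h\|$. When $h_1\ne0$, let $h=h_1/\|h_1\|$, and let $h^\perp$ be its component orthogonal to $h_0$. There are two cases.

- If $\|h^\perp\|\le\Delta^2/(20\beta)$, then on $\mathcal G$ each $a_i(h)$ is within $\Delta^2/20$ of $(h^\top h_0)u_i$, and $|h^\top h_0|\ge0.9$. The $a_i(h)$ are thus $\Delta/2$-separated.
- Otherwise, condition on $U$ and $x_1$, which determine $h$. The $a_i(h)$ are then independent Gaussian vectors with covariance $\tau^2\|h^\perp\|^2I_d$, and (9) applies.

For $\Delta'\le\Delta/2$, let $q(\Delta')$ be the probability, over $x_1$ alone, that $h_1\ne0$ and the $a_i(h)$ are not $\Delta'$-separated. The two cases show that $\mathbb E[\mathbf 1_{\mathcal G}\,q(\Delta')]\le\operatorname{poly}\cdot\Delta'$. By Markov's inequality, for any prescribed $\Delta'$, with high probability over the network,

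$$q(\Delta')\le\operatorname{poly}\cdot\Delta'.\tag{11}$$

We use (11) for two values of $\Delta'$.

**Uniqueness.** Set $\pi_1=\Delta/(16n)$. The sum in Lemma 6 takes finitely many values, and a Gaussian vector is almost surely not orthogonal to any nonzero one. So for every nonzero $(w_i)\in(\mathbb R^d)^n$,

$$\Pr\Big[\sum_i\phi'(p_{1,i})\,w_i^\top x_1\ne0\Big]\ge\pi_1.\tag{12}$$

Each new sequence therefore raises the rank of the first system with probability at least $\pi_1$, until the rank is full.

For the second system, let $W_1,\dots,W_n\in\mathbb R^{d\times n}$ be not all zero, and let $\xi^\top$ be a nonzero row of one of them. Taking $w_i=\xi_iu_i$ in (12) shows that $\xi^\top h_1\ne0$ with probability at least $\pi_1$. By (11), choose an inverse polynomial $\Delta_1$ with $q(\Delta_1)\le\pi_1/2$. With probability at least $\pi_1/2$, the vectors $W_ih_1$ are then not all zero and the $a_i(h)$ are $\Delta_1$-separated. Applying Lemma 6 to $x_2$ gives

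$$\Pr\Big[h_1\ne0\ \text{ and }\ \sum_i\phi'(p_{2,i})\,x_2^\top W_ih_1\ne0\Big]\ge\pi_2:=\frac{\pi_1\Delta_1}{32n}.$$

Both systems thus reach full rank with high probability after $N'=O(n^2d/\pi_2)$ sequences.

**Signs.** By (11), choose an inverse polynomial $\Delta_2$ for which $N'q(\Delta_2)$ is a small constant. By (F1) and a union bound, with high probability all $N'$ sequences have polynomially bounded inputs and satisfy

$$|p_{1,i}|\ge1/\operatorname{poly},\qquad|p_{2,i}|\ge\|h_1\|/\operatorname{poly}\qquad\text{for all }i.\tag{13}$$

The errors in the predicted pre-activations are at most $\operatorname{poly}\cdot\varepsilon$ at time 1. Once $h_1$ is known exactly, they are at most $\operatorname{poly}\cdot\varepsilon\|h_1\|$ at time 2. An inverse polynomial $\varepsilon$ therefore makes every sign correct. This proves (i).

**Part (ii).** Write $x_t=sg_t$ and $\tilde h_t=h_t/s^t$, with $s\ge1$. By homogeneity,

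$$\tilde h_t=\phi\big(A(g_t)\tilde h_{t-1}+s^{-1}W\tilde h_{t-1}+s^{-t}b\big).$$

Let $h_t^\circ$ be the states of the network without $W$ and $b$ on the inputs $g_t$. Since $\phi$ is 1-Lipschitz,

$$\|\tilde h_t-h^\circ_t\|\le(1+\beta\|g_t\|)\,\|\tilde h_{t-1}-h^\circ_{t-1}\|+s^{-1}(1+\|h^\circ_{t-1}\|).$$

By (6), this is at most $s^{-1}\operatorname{poly}\cdot\prod_{t'\le t}(1+\|g_{t'}\|)$ for $t\le L+2$.

Run Algorithm 1 on the pairs $(g_t,y_t/s^t)$. By the moment bounds in A.3 and Markov's inequality, the extra terms change the sample averages by at most $\operatorname{poly}/s$ with high probability. The deterministic part of A.3 then gives the same accuracy as before, once $s$ is large enough.

Moreover, (13) implies $\|h_1^\circ\|\ge1/\operatorname{poly}$ whenever $h_1^\circ\ne0$. So for large $s$, on all $N'$ fresh sequences, the signs agree with those of the network without $W$ and $b$. This holds at time 1, and at time 2 if $h_1^\circ\ne0$.

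Now solve (10) with the features $g_1$ replaced by $(1,g_1)$, and $g_2\otimes h_1'$ replaced by $(1,g_2)\otimes(1,\tilde h_1')$. The first system yields the rescaled $U$ and $b_1=Wh_0+b$. The second yields the rescaled $\mathcal A$, $W$ and $b$.

To check uniqueness, define these features using the signs of the network without $W$ and $b$; on the sample they equal the true features. Lemma 6 applies with affine functions as the $w_i$, which handles the first system. For the second we also need that, for every nonzero $(\xi_0,\xi)$,

$$h_1^\circ\ne0\qquad\text{and}\qquad\xi_0+\sum_i\xi_i\,\phi'(u_i^\top g_1)\,\big(u_i^\top g_1+(b_1)_i/s\big)\ne0$$

with probability at least $\pi_1$. If $\xi=0$, this holds with probability at least $1/2$. Otherwise, by Lemma 6, the gradient $\sum_i\phi'(u_i^\top g_1)\xi_iu_i$ is nonzero with probability at least $\pi_1$. On that event $h_1^\circ\ne0$, and the displayed value is almost surely nonzero. The rank argument of (i) now applies with $O(n^2d)$ unknowns, and $N'$ does not depend on $s$.

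Finally, any $h_0'$ with $A'^jh_0'=U'e_j$ for all $j$ and $W'h_0'+b'=b_1'$ completes a network computing the target function. ∎
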